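# SHARP NOISE THRESHOLDS FOR GABOR SYSTEMS AT LINEAR SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known guarantees for noisy sparse recovery with the $m\times m^2$ Alltop Gabor matrix end at sparsities of order $m/\log m$. This paper treats sparsity $k\sim\kappa m$ for every fixed $0<\kappa<1$, and every window of coherence $O(m^{-1/2})$. The signal has a uniformly random support and standard complex Gaussian coefficients, and the noise is white Gaussian of variance $m^{-\gamma}$. As $m\to\infty$, the normalized minimum mean squared error jumps from one to zero at $\gamma=\kappa/(1-\kappa)$. Exact identification of the support becomes possible at $\gamma=\max\{1,\kappa/(1-\kappa)\}$. Gaussian random matrices cannot improve either exponent. The estimators are statistically optimal and are not claimed to be efficient.

*Index Terms*— deterministic compressive sampling, Gabor matrices, statistical RIP, all-or-nothing transition

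## 1. INTRODUCTION

In compressive sampling, a $k$-sparse vector $f\in\mathbb C^N$ is estimated from $m\ll N$ measurements $g=Af+w$, where $w$ is noise. In radar and channel identification, $A$ is a Gabor matrix. Its $N=m^2$ columns are the time-frequency shifts of one window, and $k$ counts the scatterers.

Guarantees for all sparse vectors are hard to obtain for explicit matrices. A recent construction reaches the restricted isometry property (RIP) of order $m^{2/3-o(1)}$ [1]. The *statistical RIP* and its uniqueness-guaranteed version (UStRIP) [2] therefore ask only for the recovery of most vectors. Kaplan, Pohl and Lee [3] proved UStRIP for the Alltop window [4] with $k=O(m/\log m)$. Their simulations suggest that this matrix performs as well as a Gaussian one.

Guarantees for specific algorithms, with or without noise, stay within the same range [5–7], as does the RIP bound for random windows in [8]. The Gaussian threshold of noiseless basis pursuit was recently proved for deterministic matrices with bounded $N/m$ [9]. Without noise, full spark windows [10] determine almost every vector with $k<m$ [11], but these algebraic arguments do not say how small the noise must be as $m$ grows. Information-theoretic noise thresholds are known for Gaussian matrices [12, 13], where the proofs average over the matrix.

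This paper finds the noise thresholds of a *fixed* Gabor matrix of coherence $O(m^{-1/2})$ when $k$ is proportional to $m$. We use the random signal model of [3], up to normalization, and Gaussian noise of variance $m^{-\gamma}$. The relative error of the optimal estimator tends to zero if

$$\lim m/k>1+1/\gamma .$$

If the reverse strict inequality holds, no estimator is asymptotically better than the zero vector. For $\gamma>1$, the same condition gives the exact support. Gaussian matrices need at least as many measurements.

Several tools are borrowed. Locating a threshold by integrating the derivative of the mutual information [14] is the area-theorem method of coding theory [15], used for regression in [13]. We also apply Maurey's sampling argument on several scales, as is done for Fourier matrices in [16, 17]. Two arguments replace the average over the matrix: an integration by parts in the signal coefficients, weighted by posterior probabilities, and a count of competing supports according to their approximate rank.

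## 2. NOTATIONS AND STATISTICAL RECOVERY IN NOISE

**General notations** All sensing matrices $A$ have $m$ rows and $N=m^2$ unit-norm columns $a_1,\dots,a_N$. The coherence is $\mu(A)=\max_{i\ne j}|a_i^*a_j|$. For an index set $U$, we write $A_U$ for the corresponding submatrix, $E_U$ for its range, and $P_U$ for the orthogonal projection onto $E_U^\perp$. The Frobenius norm is $\|\cdot\|_F$, and logarithms are natural. Limits are taken along any sequence $m\to\infty$ with

$$k/m\to\kappa\in(0,1),\qquad \sigma^2=m^{-\gamma},\qquad \gamma>0\ \text{fixed}.$$

We put $\rho=1-k/m$ and $\gamma_*=\kappa/(1-\kappa)$.

**Signal model** The support $S$ of $f$ is a uniformly random $k$-subset of $\{1,\dots,N\}$, and the nonzero entries are independent $\mathcal{CN}(0,1)$ variables. Thus $f/\|f\|$ is uniform on the $k$-sparse unit vectors. We observe

$$g=Af+w,\qquad w\sim\mathcal{CN}(0,\sigma^2I)\ \text{independent of } f.$$

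Given $S$, the vector $g$ has a centered Gaussian density $q_S$ with covariance $\Sigma_S=\sigma^2I+A_SA_S^*$.

**Definition 1:** *The optimal normalized error and the optimal probability of support recovery are*

$$\operatorname{mmse}(A)=\tfrac1k\,\mathbb E\big\|f-\mathbb E[f|g]\big\|^2,\qquad \operatorname{succ}(A)=\max_{\hat S}\Pr\big(\hat S(g)=S\big).$$

The zero estimator has normalized error one. The maximum is attained by the $k$-set $R$ that maximizes $q_R(g)$. The statement $\operatorname{succ}(A)\to1$ is a noise-robust form of the uniqueness requirement in UStRIP.

**Definition 2:** *A sequence of matrices is* nondegenerate *if $\log\det(A_S^*A_S)/(m\log m)\to0$ in probability.*

This holds whenever the smallest singular value of $A_S$ is at least $m^{-o(1)}$ with probability tending to one. It also holds for complex Gaussian matrices with normalized columns. There the determinant is a product of $\mathrm{Beta}(m-n,n)$ variables with $n<k$, so its negative logarithm has mean $O(m)$.

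**Theorem 1:** *For any sequence of matrices $A$:*

- *(a) If $\gamma<1$, then $\operatorname{succ}(A)\to0$.*
- *(b) If $A$ is nondegenerate and $\gamma<\gamma_*$, then $\operatorname{succ}(A)\to0$ and $\liminf\operatorname{mmse}(A)>0$.*

The exponent $\gamma_*$ has a simple meaning. The coefficients occupy $k$ dimensions. The other $m-k$ dimensions carry about $\gamma\log m$ nats each, and they have to describe a support of entropy about $k\log m$.

## 3. ALL-OR-NOTHING RECOVERY FOR GABOR SYSTEMS

**Gabor systems with small coherence** For $\lambda=(\tau,\nu)\in\mathbb Z_m^2$, let $(\pi_\lambda\phi)(x)=\phi(x-\tau)e^{2\pi i\nu x/m}$. The Gabor matrix $G=G_\phi$ of a unit vector $\phi\in\mathbb C^m$ has the columns $\pi_\lambda\phi$. Our only assumption on the window is

$$\mu(G)^2\le b/m\quad\text{for a constant } b. \tag{1}$$

For every prime $m\ge5$, the Alltop window $\alpha(x)=m^{-1/2}e^{2\pi ix^3/m}$ satisfies (1) with $b=1$ [4].

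**Properties of Gabor matrices** Apart from (1), the proofs use the matrix only through the following lemma.

**Lemma 2:** *Assume (1). Then:*

- ***(P1)*** $\sum_j a_ja_j^*=mI$.
- ***(P2)*** *For every $Q\in\mathbb C^{m\times m}$,* $\ \sum_j|a_j^*Qa_j-\tfrac1m\operatorname{tr}Q|^2\le b\|Q\|_F^2$.

*Moreover, there is a constant $K=K(b,\kappa)\ge1$ such that, with probability tending to one:*

- ***(P3)*** $\|G_S\|^2\le K$.
- ***(P4)*** $|a_i^*P_Sa_j-\rho\,\delta_{i,j}|\le Km^{-1/2}\log m$ *for all $i,j\notin S$.*
- ***(P5)*** $\|P_{S\setminus\{j\}}a_j\|^2\ge\rho/2$ *for all $j\in S$.*

We call a $k$-set *regular* if it satisfies (P3)–(P5).

*Remark 1:* For the Alltop window, (P2) is a form of the 2-design property of mutually unbiased bases [18]. Property (P5) implies

$$\det(G_S^*G_S)\ge(\rho/2)^k,\qquad \operatorname{tr}(G_S^*G_S)^{-1}\le2k/\rho . \tag{2}$$

In particular, $G$ is nondegenerate.

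**The error threshold** Gabor matrices attain the bound in Theorem 1(b).

**Theorem 3:** *Let $G$ satisfy (1). In the model of Section 2,*

$$\lim_{m\to\infty}\operatorname{mmse}(G)=\begin{cases}1,&\gamma<\kappa/(1-\kappa),\\[2pt] 0,&\gamma>\kappa/(1-\kappa).\end{cases}$$

## 4. ROBUST UNIQUENESS FOR GABOR SYSTEMS

A vanishing relative error still allows $o(k)$ scatterers to be missed. To find all of them, both obstacles in Theorem 1 have to be overcome. There is no further obstacle.

**Theorem 4:** *Let $G$ satisfy (1). In the model of Section 2,*

$$\lim_{m\to\infty}\operatorname{succ}(G)=\begin{cases}0,&\gamma<\max\{1,\kappa/(1-\kappa)\},\\[2pt] 1,&\gamma>\max\{1,\kappa/(1-\kappa)\}.\end{cases}$$

*In the second case, least squares on the maximum likelihood support gives $\|\hat f-f\|^2/\|f\|^2=O(\sigma^2)$ in probability.*

*Remark 2:* By Theorem 1, this threshold is optimal among all nondegenerate $m\times m^2$ matrices. For $\kappa\le1/2$, it is optimal among all $m\times m^2$ matrices with unit-norm columns.

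## 5. DISCUSSION

The comparison with Gaussian matrices made in [3] thus extends to linear sparsity, in the sense that Gaussian matrices have no better noise exponents. For example, $m/4$ scatterers can be estimated when $\gamma>1/3$, and located without error when $\gamma>1$. For $3m/4$ scatterers, both transitions occur at $\gamma=3$.

The results are asymptotic and concern random signals on the time-frequency grid. They do not cover the critical exponents themselves, and they give no rate for the error when $\gamma_*<\gamma\le1$. Both estimators involve all $\binom Nk$ supports, and we do not know an efficient algorithm that attains the thresholds.

## 6. APPENDIX – PROOFS

Throughout, $m$ is large, and $C,c>0$ denote constants that do not depend on $m$.

A *replica* $f'$ is drawn from the conditional law of $f$ given $g$, independently of $f$ given $g$. Its support is $S'$, and $w'=g-Af'$. The pairs $(f,w)$ and $(f',w')$ have the same law.

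### Proof of Theorem 1

**1)** Let $A$ be nondegenerate, and let $\delta\in(0,1)$ satisfy $\gamma<(1-\delta)^2\gamma_*$. We claim that

$$\Pr\big(|S\cap\Lambda(g)|\ge(1-\delta)k\big)\to0, \tag{3}$$

uniformly over $\sigma^2\in[m^{-\gamma},1]$ and over all lists $\Lambda(g)$ of at most $km^\delta$ indices.

Since $\mathbb E\|g\|^2\le2m$, we may restrict to the ball $\|g\|^2\le m\log m$. Its volume is at most $(\pi e\log m)^m=m^{o(m)}$. By nondegeneracy, we may also restrict to sets $S$ for which

$$\sup q_S\le\pi^{-m}\sigma^{-2(m-k)}/\det(A_S^*A_S)\le m^{\gamma(m-k)+o(m)}.$$

For fixed $g$, the fraction of $k$-sets having at least $(1-\delta)k$ elements in $\Lambda(g)$ is at most

$$2^k(|\Lambda|/N)^{(1-\delta)k}\le2^km^{-(1-\delta)^2k}.$$

The product of the three bounds is $m^{\gamma(m-k)-(1-\delta)^2k+o(m)}\to0$. This proves (3).

**2)** Taking $\Lambda=\hat S$ gives $\operatorname{succ}(A)\to0$. Suppose that $\operatorname{mmse}(A)\to0$ along a subsequence. Then the indices with $|\mathbb E[f_j|g]|\ge\epsilon_m$, where $\epsilon_m\to0$ slowly enough, form a set that differs from $S$ in $o(k)$ elements in probability. This contradicts (3), and (b) follows.

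**3)** For (a), reveal all of $f$ except its nonzero entry $\xi$ of smallest modulus. Given the revealed data and $\xi$, the missing position is uniform among $N-k+1$ indices. Replacing $w+\xi a_j$ by $w$ changes the law of the observation by at most $C|\xi|/\sigma$ in total variation. Since $\mathbb E|\xi|^2=1/k$,

$$\operatorname{succ}(A)\le\frac1{N-k+1}+\frac C{\sigma\sqrt k}\to0. \qquad∎$$

### Proof of Lemma 2

**1)** The matrices $\pi_\eta/\sqrt m$ form an orthonormal basis. Write $Q=\sum_\eta c_\eta\pi_\eta$, so that $c_0=\operatorname{tr}Q/m$ and $\|Q\|_F^2=m\sum|c_\eta|^2$. We have $\pi_\lambda^*\pi_\eta\pi_\lambda=\psi_\eta(\lambda)\pi_\eta$, where the $\psi_\eta$ are the distinct characters of $\mathbb Z_m^2$. Hence

$$(\pi_\lambda\phi)^*Q\,\pi_\lambda\phi=\sum_\eta c_\eta\,(\phi^*\pi_\eta\phi)\,\psi_\eta(\lambda).$$

Summing over $\lambda$ gives (P1). By Parseval's identity, the left side of (P2) is at most $m^2\mu^2\sum_{\eta\ne0}|c_\eta|^2\le b\|Q\|_F^2$. For $Q=uu^*$, the two properties give

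$$\textstyle\sum_j|a_j^*u|^4\le(b+1)\|u\|^4. \tag{4}$$

**2)** We use the following case of [19, Theorem 1]. Let $X_1,\dots,X_{2n}$ be i.i.d. centered vectors in $\mathbb R^n$ with identity covariance, $\|X_i\|^2=n$, and $\sup_{\|u\|=1}\mathbb E\langle X_i,u\rangle^4\le B$. Then $\|\sum X_iX_i^T\|\le C(B)\,n$ with probability at least $1-1/n$.

Take $n=2m$ and $X_i=\sqrt{2m}\,z_ia_{J_i}$, with independent uniform indices $J_i$ and uniform phases $z_i$. The hypotheses follow from (P1) and (4). Testing with $u$ and $iu$ gives $\sum_{i\le k}|a_{J_i}^*u|^2\le K\|u\|^2$ for all $u$. The indices $J_1,\dots,J_k$ are distinct with probability at least $1/2$, and conditioning on this event proves (P3).

**3)** Draw the elements of $S$ one at a time, and call an index *free* until it is drawn. Let $S_n$ consist of the first $n$ draws, and put

$$M_n(i,j)=a_i^*P_{S_n}a_j,\qquad \rho_n=1-n/m,\qquad e_n=\max_{i,j\text{ free}}|M_n(i,j)/\rho_n-\delta_{i,j}|.$$

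Stop at the first $n$ with $e_n>m^{-1/3}$. Before stopping, let $l$ be the next draw, and define for free $i,j$

$$\Delta_n=\mathbf 1_{l\notin\{i,j\}}\,M_n(i,l)M_n(l,j)/M_n(l,l).$$

In all other cases put $\Delta_n=0$. If $i$ and $j$ remain free, then $M_{n+1}(i,j)=M_n(i,j)-\Delta_n$. We have $|\Delta_n|\le Cm^{-2/3}$. By (4) and the Cauchy–Schwarz inequality, $\mathbb E_n|\Delta_n|^2\le C/m^2$, where $\mathbb E_n$ is conditional on the first $n$ draws.

By (P1), $\sum_lM_n(i,l)M_n(l,j)=mM_n(i,j)$ and $\sum_l|M_n(i,l)M_n(l,j)|\le m$. Indices already drawn contribute zero to these sums. For free $l$ we have $1/M_n(l,l)=1/\rho_n+O(e_n)$. Therefore

$$\mathbb E_n\Delta_n=\frac{M_n(i,j)}{m\rho_n}+O\Big(\frac{e_n}m+\frac1{m^2}\Big).$$

Since $\rho_{n+1}=\rho_n-1/m$, it follows that

$$\frac{M_{n+1}(i,j)}{\rho_{n+1}}=\frac{M_n(i,j)}{\rho_n}-\frac{\Delta_n-\mathbb E_n\Delta_n}{\rho_{n+1}}+O\Big(\frac{e_n}m+\frac1{m^2}\Big).$$

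Consider a real martingale starting at zero, with increments bounded by $a$ and total conditional variance at most $v$. By Freedman's inequality [20], its modulus ever exceeds $x$ with probability at most $2\exp(-x^2/(2v+2ax))$. Apply this to real and imaginary parts, with $a=Cm^{-2/3}$, $v=C/m$ and $x=m^{-1/2}\log m$. Take a union bound over $i,j$, and recall that $e_0=\mu$. With probability at least $1-e^{-c\log^2m}$,

$$e_n\le Cm^{-1/2}\log m+\frac Cm\sum_{r<n}e_r$$

for all $n\le k$ up to and including the stopping time. Gronwall's inequality gives $e_n\le Cm^{-1/2}\log m$. So the process is never stopped, and (P4) holds.

Deleting any one prescribed draw leaves a uniform $(k-1)$-set. The same estimate and a union bound over the $k$ draws give (P5). ∎

### Proof of Theorem 3

In this proof the noise variance $\sigma^2=e^{-t}$ varies with $t\ge0$. Let $S^\circ=S$ if $S$ is regular, and $S^\circ=\emptyset$ otherwise. Define

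$$p_j=\Pr(j\in S^\circ|g),\qquad \hat w=\mathbb E[w|g],\qquad W=\mathbb E[(w-\hat w)(w-\hat w)^*|g].$$

Then $\sum p_j\le k$, and $\sum p_ja_ja_j^*\preceq KI$ by (P3).

**1) Integration by parts.** Let $\chi:(0,1]\to[0,1]$ be smooth, with $|p\chi'(p)|\le\beta\le1$. We claim that

$$\mathbb E\sum_jp_j\chi(p_j)\Big(1-\frac{a_j^*Wa_j}{\sigma^2}\Big)\le Km(\beta+2\sigma). \tag{5}$$

Indices that lie in no regular set contribute nothing. For the others, write $\mathbf 1_j=\mathbf 1_{j\in S^\circ}$, $w_j=a_j^*w$ and $\hat w_j=a_j^*\hat w$. Let $\partial_jF(g)$ be the Wirtinger derivative $\partial_\zeta F(g+\zeta a_j)$ at $\zeta=0$. Differentiating Bayes' formula gives

$$\partial_j\mathbb E[h(f)|g]=-\sigma^{-2}\big(\mathbb E[h(f)\overline{w_j}\,|g]-\mathbb E[h(f)|g]\,\overline{\hat w_j}\big).$$

For $j\in S$ we also have $\mathbb E[w_j|g,S]=\sigma^2a_j^*\Sigma_S^{-1}g=\sigma^2\mathbb E[f_j|g,S]$. Hence

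$$\partial_j\hat w_j=1-\sigma^{-2}a_j^*Wa_j,\qquad \partial_jp_j=\sigma^{-2}p_j\overline{\hat w_j}-\mathbb E[\mathbf 1_j\overline{f_j}\,|g].$$

Gaussian integration by parts in $f_j$, conditionally on $S$, gives $\mathbb E[\mathbf 1_j\overline{f_j}F(g)]=\mathbb E[p_j\partial_jF(g)]$. We take $F=\chi(p_j)\hat w_j$. This function and its first derivatives grow polynomially, because $g$ is a finite Gaussian mixture. The $j$-th term of (5) therefore equals

$$\mathbb E\big[\mathbf 1_j\overline{f_j}\,\hat w_j\,(\chi(p_j)+p_j\chi'(p_j))\big]-\sigma^{-2}\,\mathbb E\big[p_j^2\chi'(p_j)|\hat w_j|^2\big].$$

Now $\mathbb E\sum_jp_j|\hat w_j|^2\le K\,\mathbb E\|\hat w\|^2\le Km\sigma^2$. Summing over $j$ and using the Cauchy–Schwarz inequality proves (5).

**2) Derivatives of the information.** Put $I(t)=I(f;g)$, $s=\sigma^{-2}$, and

$$X=\frac{\|\hat w\|^2}{m\sigma^2},\qquad V(t)=\sigma^{-4}\,\mathbb E\|W\|_F^2.$$

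The matrix $W$ is also the conditional covariance of $Gf$. The I-MMSE identity [14] for complex Gaussian channels states that $dI/ds=\mathbb E\operatorname{tr}W$. Thus

$$I'(t)=s\,\mathbb E\operatorname{tr}W=m(1-\mathbb EX)\in[0,m]. \tag{6}$$

Increasing $s$ by $h$ is equivalent to observing $Gf$ once more, in independent noise of variance $1/h$. The best linear update has error $\mathbb E\operatorname{tr}W(I+hW)^{-1}$. Hence $\frac d{ds}\mathbb E\operatorname{tr}W\le-\mathbb E\|W\|_F^2$, which means $V\le I'-I''$. By (6),

$$\int_0^TV\,dt\le m(T+1). \tag{7}$$

**3) The information grows at the maximal rate.** We show that

$$I(\gamma\log m)=\gamma m\log m+o(m\log m)\qquad\text{for }0<\gamma\le\gamma_*. \tag{8}$$

The upper bound is the capacity bound $I\le m\log(1+\sigma^{-2})$. By monotonicity, it suffices to prove the lower bound for $\gamma<\gamma_*$.

Let $T=\gamma\log m$, and take $\delta$ as in (3). Choose $\chi=1$ on $(0,m^{-\delta}]$ and $\chi=0$ on $[m^{-\delta/2},1]$, with $\beta=O(1/\log m)$. Put $U=\sum p_j\chi(p_j)$. The list $\Lambda=\{j:p_j>m^{-\delta}\}$ has at most $km^\delta$ elements, and $U\ge\mathbb E\big[|S^\circ\setminus\Lambda|\,\big|\,g\big]$. By (3) and Lemma 2,

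$$\Pr(U<\delta k/2)\to0\quad\text{uniformly in }t\in[0,T]. \tag{9}$$

By (P2), replacing every $a_j^*Wa_j$ in (5) by $\operatorname{tr}W/m$ changes the left side by at most $(bkm^{-\delta/2}V)^{1/2}$. Moreover,

$$1-\frac{\operatorname{tr}W}{m\sigma^2}=X+\mathbb E\Big[1-\frac{\|w\|^2}{m\sigma^2}\,\Big|\,g\Big],$$

and the last term has mean modulus at most $m^{-1/2}$. Hence

$$\mathbb E[UX]\le Km(\beta+2\sigma)+(bkm^{-\delta/2}V)^{1/2}+\sqrt m.$$

Since $\mathbb EX^2\le2$, it follows from (9) that, uniformly on $[0,T]$,

$$\mathbb EX\le Ce^{-t/2}+Cm^{-\delta/4}\sqrt{V/m}+o(1).$$

By (7), $\int_0^T\mathbb EX\,dt=o(T)$. Integrating (6) proves (8).

**4) The case $\gamma<\gamma_*$.** Let $\sigma^2=m^{-\gamma}$, and choose $\kappa_2<\kappa$ with $\gamma<\kappa_2/(1-\kappa_2)$. Split $S$ uniformly at random into sets $S_1,S_2$ of sizes $k_1=k-k_2$ and $k_2=\lfloor\kappa_2m\rfloor$. Write $f=f^{(1)}+f^{(2)}$ accordingly, and let $g_2=Gf^{(2)}+w$. The chain rule gives

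$$I(S_1;g)\le I(f^{(1)};g)=I(f;g)-I(f^{(2)};g_2)+I(f^{(1)};g_2).$$

The last term is at most $I(S_1;S_2)\le k_1k_2/(N-k)\le1$. Applying (8) for both $k$ and $k_2$ yields $I(S_1;g)=o(m\log m)$.

Let $\Lambda=\{j:\Pr(j\in S|g)\ge m^{-1/2}\}$, so that $|\Lambda|\le m^{3/2}$. If $S_1$ were independent of $g$, the mean of $m^{|S_1\cap\Lambda|/2}$ would be at most $(1+\sqrt m\,|\Lambda|/N)^{k_1}\le2^m$. The variational inequality for relative entropy therefore gives

$$\tfrac12\log m\cdot\mathbb E|S_1\cap\Lambda|\le I(S_1;g)+m\log2 .$$

Thus $\mathbb E|S\cap\Lambda|=(k/k_1)\,\mathbb E|S_1\cap\Lambda|=o(m)$. Since $|\mathbb E[f_j|g]|^2\le\Pr(j\in S|g)\,\mathbb E[|f_j|^2|g]$,

$$\mathbb E\|\mathbb E[f|g]\|^2\le km^{-1/2}+(2k\,\mathbb E|S\cap\Lambda|)^{1/2}=o(m).$$

This proves $\operatorname{mmse}(G)\to1$.

**5) The support for $\gamma>\gamma_*$.** We have $H(S)\le k\log m+O(m)$, and $I(f;g|S)\le k\log(1+\sigma^{-2})$ by Hadamard's inequality. At $t=\gamma_*\log m$, equation (8) gives

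$$H(S|g)=H(S)-I(f;g)+I(f;g|S)=o(m\log m).$$

Let $W_2$ be the conditional covariance of $\mathbb E[w|g,S]$ given $g$. The I-MMSE identity, applied with and without conditioning on $S$, shows that

$$-\tfrac d{dt}H(S|g)=\sigma^{-2}\,\mathbb E\operatorname{tr}W_2.$$

Hence $\sigma^{-2}\,\mathbb E\operatorname{tr}W_2=o(m)$ for some $t\in[\gamma_*\log m,\gamma\log m]$. The optimal error decreases in $t$, so it suffices to work at this value.

Given $g$ and $S$, the covariance of $w$ is $\sigma^2I-\sigma^4\Sigma_S^{-1}\preceq\sigma^2(I-P_S)$. By the law of total covariance,

$$I-\sigma^{-2}W\succeq\mathbb E[P_{S'}|g]-\sigma^{-2}W_2 .$$

Inserting this into (5) with $\chi=1$ and $\beta=0$ gives

$$\mathbb E\sum_{j\in S^\circ}\|P_{S'}a_j\|^2\le K\sigma^{-2}\,\mathbb E\operatorname{tr}W_2+2Km\sigma=o(m).$$

Both $S$ and $S'$ are regular with probability tending to one. Property (P4) for $S'$ now yields $\mathbb E|S'\setminus S|=\mathbb E|S\setminus S'|=o(m)$.

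**6) The coefficients.** We have $k\operatorname{mmse}(G)=\mathbb E[f^*(f-f')]$. The event that $S$ or $S'$ is not regular contributes $o(m)$, by the Cauchy–Schwarz inequality. On its complement, $f^*(f-f')=y^*u$, where

$$y=G_S(G_S^*G_S)^{-1}f_S,\qquad u=G_S(f-f')_S=w'-w+G_{S'\setminus S}f'_{S'\setminus S}.$$

Restricted to this complement, $\|y\|^2$ has expectation at most $2k/\rho$ by (2). By (P3) for $S'$, the corresponding expectation of $\|u\|^2$ is at most

$$8m\sigma^2+2K(2k\,\mathbb E|S'\setminus S|)^{1/2}=o(m).$$

Hence $\operatorname{mmse}(G)\to0$. ∎

### Proof of Theorem 4

The negative part follows from Theorem 1. The least squares statement follows from the positive part and (2), because the error on the correct support has conditional mean square $\sigma^2\operatorname{tr}(G_S^*G_S)^{-1}$.

Let $\gamma>\max\{1,\gamma_*\}$, and fix $\theta\in(0,1/2)$ with $(1-\theta)\gamma>\max\{1,\gamma_*\}$. Since $S'$ is a randomized estimator, it suffices to show that $\Pr(S'\ne S)\to0$. We may assume that $S$ is regular.

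**1) A pairwise bound.** Let $R\ne S$ be a $k$-set, and put $T=R\setminus S$ and $\ell=|T|$. Start with $F=E_S$ and go through $T$ in increasing order. Whenever $\operatorname{dist}(a_j,F)^2>\theta\rho/2$, *select* $j$ and add $a_j$ to $F$. Let $r$ be the number of selected indices. At the end,

$$\dim F=k+r,\qquad \operatorname{dist}(a_j,F)^2\le\theta\rho/2\quad\text{for all }j\in T. \tag{10}$$

Adding an index $j$ to a set $U$ multiplies $\det\Sigma_U$ by $1+a_j^*\Sigma_U^{-1}a_j$. This factor lies between $\max\{1,\|P_Ua_j\|^2/\sigma^2\}$ and $2/\sigma^2$. Building both $R$ and $S$ from $R\cap S$ and using (P5), and then adding the selected indices to $S$, we obtain

$$\det\Sigma_R\le(4/\rho)^\ell\det\Sigma_S,\qquad \det\Sigma_{S\cup R}\ge\Big(\frac{\theta\rho}{2\sigma^2}\Big)^r\det\Sigma_S.$$

The matrix $\frac12(\Sigma_S+\Sigma_R)$ dominates $\frac12\Sigma_{S\cup R}$, and it differs from $\Sigma_{S\cup R}$ by a matrix of rank at most $2\ell$. Its determinant is therefore at least $4^{-\ell}\det\Sigma_{S\cup R}$. The posterior probability of $R$ is at most $q_R/(q_S+q_R)$, so

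$$\Pr(S'=R\,|\,S)\le\int\sqrt{q_Sq_R}=\frac{\sqrt{\det\Sigma_S\det\Sigma_R}}{\det\frac12(\Sigma_S+\Sigma_R)}\le C^\ell m^{-\gamma r}. \tag{11}$$

**2) Lower bounds for $r$.** Let $B=P_SG_T$, and let $\Pi$ be the projection onto the $r$-dimensional space $F\cap E_S^\perp$. By (P4) and (10),

$$(1-\theta/2-o(1))\rho\ell\le\operatorname{tr}(\Pi BB^*)\le\sqrt r\,\|B^*B\|_F.$$

Since $0\preceq B^*B\preceq G_T^*G_T$, assumption (1) gives $\|B^*B\|_F^2\le(1+b)\ell$. Hence $r\ge c_0\ell$ for a constant $c_0>0$.

Put $\delta=\min\{1/2,\,c_0(\gamma-1)/4\}$. For $\ell\le m^{1-\delta}$, property (P4) gives the better bound $\|B^*B\|_F^2\le(\rho^2+o(1))\ell$. Thus

$$r\ge(1-\theta)\ell\qquad\text{if }\ell\le m^{1-\delta}. \tag{12}$$

**3) Large differences.** By (11), all sets $R$ with $r>(1-\theta)(m-k)$ together have probability at most

$$\binom Nk C^mm^{-\gamma(1-\theta)(m-k)}\le C^mm^{k-\gamma(1-\theta)(m-k)}\to0.$$

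Now let $r\le(1-\theta)(m-k)$ and $\ell>m^{1-\delta}$. There are at most $\binom Nr$ choices of the selected indices, and they determine $F$. The projection $Q$ onto $F^\perp$ satisfies $\operatorname{tr}Q/m\ge\theta\rho$. By (P2), at most $Cm$ columns satisfy $a_j^*Qa_j\le\theta\rho/2$. By (10), all columns indexed by $T$ are among them. The number of sets $R$ with given $\ell$ and $r$ is therefore at most

$$\binom k\ell\binom Nr\binom{\lceil Cm\rceil}\ell\le m^r(Cm/\ell)^{3\ell}.$$

By (11), their total probability is at most

$$C^\ell m^{3\delta\ell-(\gamma-1)c_0\ell}\le(Cm^{-\delta})^\ell.$$

The sum over $r\le\ell$ and $\ell>m^{1-\delta}$ tends to zero.

**4) Typical signals and noise.** It remains to treat $1\le\ell\le m^{1-\delta}$. With probability tending to one, $(f,w)$ has the following two properties.

- (i) $\|f\|_\infty\le m$, and $|\{j\in S:|f_j|^2\le x\}|\le kx\log m$ for all $x>0$.
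- (ii) For every $\ell\ge1$ and every $k$-set $R$ with $|R\setminus S|=\ell$, the projection of $w$ onto $E_{S\cup R}\cap E_{S\cap R}^\perp$ has squared norm at most $8\ell\sigma^2\log m$.

Indeed, if the second part of (i) fails, then for some $n\ge1$ at least $n$ nonzero entries satisfy $|f_j|^2\le n/(k\log m)$. This has probability at most $\sum_{n\ge1}(e/\log m)^n\to0$. In (ii), there are at most $m^{3\ell}$ subspaces, each of dimension at most $2\ell$. By the Chernoff bound, each one fails with probability at most $4^\ell m^{-4\ell}$.

Assume that both $(f,w)$ and $(f',w')$ satisfy (i) and (ii). Let $T=S'\setminus S$ and $\ell=|T|$, and let $u$ be the restriction of $f'$ to $S^c$. Since $w-w'\in E_{S\cup S'}$, property (ii) gives

$$\|P_SG_{S^c}u\|=\|P_S(w-w')\|\le6\sigma\sqrt{\ell\log m}.$$

Put $M=\rho^{-1}G_{S^c}^*P_SG_{S^c}-I$ and $\eta=6\rho^{-1}\sigma\sqrt{\ell\log m}$. Using (P4), we have

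$$\|u+Mu\|_\infty\le\eta,\qquad |M_{ij}|\le\bar\mu:=Cm^{-1/2}\log m. \tag{13}$$

Since $\gamma>1$, property (i) for $f'$ shows that

$$|\{j\in T:|u_j|\le8\eta\}|\le C\ell\,m^{1-\gamma}\log^2m=o(\ell/\log m). \tag{14}$$

If $\ell\bar\mu\le1/2$, then (13) gives $\|u\|_\infty\le2\eta$, which contradicts (14). So we may assume $\ell\bar\mu>1/2$.

**5) Few sets $T$ are possible.** We approximate $u$ in rounds. Suppose that $v$ is supported in $T$ and $\|u-v\|_\infty\le h$, where $h\ge8\eta$. Initially, $v=0$ and $h=m$.

The vector $(u-v)/(2\ell h)$ is a convex combination of zero and of coordinate vectors multiplied by $\pm1$ or $\pm i$. Draw $n=\lceil C(\ell\bar\mu)^2\log m\rceil$ independent samples from this combination, and let $z$ be their average multiplied by $2\ell h$. By Hoeffding's inequality and a union bound over the rows of $M$, some outcome satisfies

$$\|M(u-v-z)\|_\infty\le h/8.$$

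By (13), the vector $y=-M(v+z)$ then satisfies $\|y-u\|_\infty\le h/4$. Set all entries of $y$ of modulus at most $h/4$ to zero. The result is supported in $T$ and lies within $h/2$ of $u$ in the maximum norm. We take it as the new $v$ and halve $h$.

After $O(\log m)$ rounds, $h<8\eta$. Each round involves at most $(4N+1)^n$ choices of $z$. The final $v$ therefore belongs to a family that depends only on $S$ and $\ell$, and whose size is at most

$$\exp(Cn\log^2m)\le\exp(C\ell^2m^{-1}\log^5m)=e^{o(\ell)}.$$

By (14), the set $T$ consists of $\operatorname{supp}v$ and $o(\ell/\log m)$ further indices. Hence $T$ also belongs to a family of size $e^{o(\ell)}$ that depends only on $S$ and $\ell$.

**6) Conclusion.** There are at most $m^\ell$ choices of $S\setminus S'$. By (11) and (12), the remaining probability is at most

$$\sum_{\ell\ge1}\big(Cm^{1-(1-\theta)\gamma}\big)^\ell\to0.$$

Together with step 3, this proves $\Pr(S'\ne S)\to0$. ∎

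## 7. REFERENCES

[1] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475.

[2] R. Calderbank, S. Howard, and S. Jafarpour, "Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, 2010.

[3] A. Kaplan, V. Pohl, and D. G. Lee, "The statistical restricted isometry property for Gabor systems," in *Proc. IEEE Statistical Signal Processing Workshop*, 2018.

[4] W. Alltop, "Complex sequences with low periodic correlations," *IEEE Trans. Inf. Theory*, vol. 26, no. 3, 1980.

[5] M. A. Herman and T. Strohmer, "High-resolution radar via compressed sensing," *IEEE Trans. Signal Process.*, vol. 57, no. 6, 2009.

[6] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, no. 5A, 2009.

[7] W. U. Bajwa, R. Calderbank, and S. Jafarpour, "Why Gabor frames? Two fundamental measures of coherence and their role in model selection," *J. Commun. Netw.*, vol. 12, no. 4, 2010.

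[8] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, no. 11, 2014.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[10] R.-D. Malikiosis, "A note on Gabor frames in finite dimensions," *Appl. Comput. Harmon. Anal.*, vol. 38, no. 2, 2015.

[11] R. Heckel and H. Bölcskei, "Identification of sparse linear operators," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[12] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[13] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

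[15] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[16] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, no. 8, 2008.

[17] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2016.

[18] A. Klappenecker and M. Rötteler, "Mutually unbiased bases are complex projective 2-designs," in *Proc. IEEE Int. Symp. Inf. Theory*, 2005.

[19] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," *Int. Math. Res. Not.*, 2018; arXiv:1606.03557.

[20] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, no. 1, 1975.
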